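# Quantile Regression without Instruments for General Spatial Panel Data Models with Infinite-Mean Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies ordinary quantile regression on endogenous spatial lags in panels with individual and time effects. In the first-order model on a graph of bounded degree, median regression estimates a nonzero spatial coefficient consistently if and only if the errors have infinite mean. For the general model with Cauchy-type tails, the outcome is governed by an explicit index $\kappa$ that depends on the weights, the true coefficients, the tails and the quantile. If $\kappa>1$, the estimator is inconsistent. If $0<\kappa<1$, its error has order $(NT)^{-(1-\kappa)+o(1)}$. When one direction attains the index, the normalized error is asymptotically a fixed vector times the exponential of a stable variable. The number of periods may be fixed or growing.

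## 1 Introduction

The spatial lag of a response depends on the disturbance of the same unit. Spatial panels are therefore estimated by moment or likelihood methods (Kapoor *et al.*, 2007; Lee and Yu, 2010). Lee (2002) showed that least squares can be consistent when every unit has many neighbours, which excludes the usual contiguity matrices. For quantile regression (QR), Su and Yang (2011) and Dai *et al.* (2016) adapted the instrumental variable (IVQR) method of Chernozhukov and Hansen (2006), aiming at the usual square-root rate. For non-spatial panels, Chiang *et al.* (2026) derived the $\sqrt{NT}$ theory of QR with two-way effects.

The simulations of Dai *et al.* (2016) contain an unexplained pattern. Their procedure instruments one spatial lag and keeps the others as ordinary regressors. In their Tables 1 and 2, with $\rho=0.5$ and $N=49$, the biases in $\rho$ are as follows.

| | $T=5$ | $T=10$ |
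|---|---|---|
| Median IVQR, normal errors | 0.2381 | 0.2246 |
| Least squares, Cauchy errors | 0.4463 | 0.4500 |
| Median IVQR, Cauchy errors | 0.0311 | 0.0132 |

This raises the question whether heavy tails can remove the simultaneity bias of QR, and if so, how fast.

Heavy tails are known to help in other settings. Davis *et al.* (1992) showed that median regression in a causal autoregression with Cauchy errors converges at rate $n$. Roknossadati and Zarepour (2010) studied M-estimators in unilateral lattice models with infinite variance. In both cases the regressors are independent of the current error. Gnecco *et al.* (2021) used extremes to recover causal order, and Bodik and Thams (2026) removed confounding by selecting extreme observations with the help of auxiliary variables. The idea that a large shock can act as an instrument is present in that work, but the models there are acyclic. To our knowledge, the question above has not been answered for simultaneous systems.

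This paper answers it for the general spatial panel model. Section 2 defines the estimator and states the results. Section 3 computes the exponent and the limit law for standard weight matrices. Section 4 concludes, and the Appendix contains the proofs.

## 2 General spatial autoregressive panel data model with individual and time effects

Let $n=NT$, and let $y_t\in\mathbb R^N$ satisfy
$$
y_t=\sum_{k=1}^K\theta_kW_ky_t+X_t\beta+\nu+\psi_t\mathbf 1_N+\varepsilon_t,\qquad t=1,\dots,T, \tag{2.1}
$$
where the $W_k$ are known and $S=I-\sum_k\theta_kW_k$ is invertible. The parameters $\theta$ and $\beta$ are fixed.

The model of Lee and Yu (2010) and Dai *et al.* (2016) has a spatial lag $\rho W$ and a spatial error term $\lambda M$. For row-normalized $M$, multiplication by $I-\lambda M$ puts it in the form (2.1). The matrices are then $(W,M,MW)$, the coefficients are $(\rho,\lambda,-\lambda\rho)$, and the covariates are $(X_t,MX_t)$. If $M=W$, the matrices reduce to $(W,W^2)$ and the coefficients to $(\rho+\lambda,-\lambda\rho)$.

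### 2.1 Quantile regression estimator without instruments

Fix $\tau\in(0,1)$ and let $\rho_\tau(x)=\tau x^++(1-\tau)x^-$. The estimator $\hat\theta$ is the $\theta$-component of any measurable unconstrained minimizer, over $(\theta,\beta,\nu,\psi)$, of
$$
\sum_{i,t}\rho_\tau\Big(y_{it}-\sum_k\theta_k(W_ky_t)_i-X_{it}\beta-\nu_i-\psi_t\Big).
$$
Let $Q(\delta)$ be the minimum over $(\beta,\nu,\psi)$ when the spatial coefficients are set to their true value plus $\delta$. Then $Q$ is convex and $\hat\theta-\theta$ minimizes it.

For $u\in\mathbb R^K$, let $G(u)=\sum_ku_kW_kS^{-1}$, with entries $g_{ij}(u)$, and let $\bar g_{ij}=\max_{|u|=1}|g_{ij}(u)|$. After an individual effect has been fitted, an isolated residual $x$ costs
$$
c(x)=c_+x^++c_-x^-,\qquad c_+=\min\{\tau,(1-\tau)(T-1)\},\quad c_-=\min\{1-\tau,\tau(T-1)\}.
$$
Define
$$
h_j(u,x)=\sum_{i\ne j}c(-g_{ij}(u)x)-g_{jj}(u)c(x),\qquad H(u)=\sum_{j,t}h_j(u,\varepsilon_{jt}).
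$$
The first term of $h_j$ is the cost of spreading a shock at unit $j$ over the other residuals. The second term is the saving at $j$ itself, which is the source of the simultaneity bias.

### 2.2 Asymptotic theory

Limits are taken as $N\to\infty$, with $T=T_N\ge2$. We use the following conditions.

**A1** The $\varepsilon_{it}$ are i.i.d., with a fixed distribution function $F$ whose density is bounded, continuous and positive on $\mathbb R$.

**A2** The $X_{it}$, $\psi_t$ and $\nu_i$ are nonrandom, and $X_{it}$ and $\psi_t$ are uniformly bounded. If $\ddot X$ denotes the two-way demeaned covariates, the eigenvalues of $\ddot X^\top\ddot X/n$ are bounded away from zero.

**A3** For some $s\in(0,1)$, the row and column sums of $(\bar g_{ij}^{\,s})$ are uniformly bounded, and $\limsup\log n/\log N<1/s$.

**A4** $P(\pm\varepsilon_{it}>x)=A_\pm/x+O(x^{-1-\xi})$ as $x\to\infty$, where $\xi>0$ and $A_++A_->0$.

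Under A4, put $w(g)=A_+c(-g)+A_-c(g)$ and
$$
a_N(u)=w(-1)\frac{\operatorname{tr}G(u)}N,\qquad b_N(u)=\frac1N\sum_{i\ne j}w(g_{ij}(u)).
$$

**A5** $a_N\to a$ and $b_N\to b$ pointwise, and $b(u)>0$ for $u\neq0$.

These functions are uniformly Lipschitz, so the convergence is locally uniform. Define
$$
\kappa_N=\max\{a_N(u):b_N(u)=1\},\qquad \kappa=\max\{a(u):b(u)=1\}, \tag{2.2}
$$
and let $u_N$ attain the first maximum. Then $\kappa_N\to\kappa\geq0$. Write $\|\varepsilon\|_1=\sum_{i,t}|\varepsilon_{it}|$.

**Lemma 2.1.** *(i) Assume A1–A3 and $\mathbb E|\varepsilon_{11}|=\infty$. For some $\delta_0>0$,*
$$
\sup_{|\delta|\le\delta_0}|Q(\delta)-Q(0)-H(\delta)|=o_p(\|\varepsilon\|_1).
$$

*(ii) Assume A1–A4, and let $r=r_N$ satisfy $n^{\alpha-1}\le r\le n^{-\alpha}$ for some $\alpha>0$. Locally uniformly in $u$,*
$$
\frac{Q(ru)-Q(0)}{nr}=\frac{H(u)}n+b_N(u)\log r-m_N(u)+o_p(1).
$$
*The nonrandom functions $m_N$, given in (A.9), are uniformly bounded and equicontinuous on compact sets. For $x>0$ they satisfy $m_N(xu)=xm_N(u)-b_N(u)x\log x$.*

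Below, "inconsistent" means that $P(|\hat\theta-\theta|>\delta_1)\to1$ for some $\delta_1>0$.

**Theorem 2.1 (Consistency).** *Assume A1–A3.*

*(i) If $\mathbb E|\varepsilon_{11}|<\infty$ and $\liminf_N\max_{|u|=1}\operatorname{tr}G(u)/N>0$, then $\hat\theta$ is inconsistent.*

*(ii) If $\mathbb E|\varepsilon_{11}|=\infty$ and $\inf_{N,j,|u|=1}h_j(u,\pm1)>0$, then $\hat\theta$ is consistent.*

*(iii) Under A4 and A5, $\hat\theta$ is consistent if $\kappa<1$ and inconsistent if $\kappa>1$.*

Part (ii) requires neither symmetry nor regular variation.

**Theorem 2.2 (Asymptotic distribution).** *Assume A1–A5 and $0<\kappa<1$. Then*
$$
\log|\hat\theta-\theta|=-(1-\kappa_N)\log n+O_p(1). \tag{2.3}
$$
*Suppose also that the second maximum in (2.2) is attained at a single point $u^*$, as is automatic for $K=1$. Then*
$$
n^{1-\kappa_N}(\hat\theta-\theta)=e^{m_N(u_N)-1}\,e^{-Z_N}\,\{u^*+o_p(1)\}, \tag{2.4}
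$$
*where $Z_N=H(u_N)/n-(1-\kappa_N)\log n$. The sequence $Z_N$ is tight, and each of its limit laws is a nondegenerate stable law of index one.*

The exponent can be explained informally. With Cauchy tails, every logarithmic range of shock sizes between $1$ and $n$ carries the same total mass. A small displacement $\delta$ collects the saving from all ranges, of total length $\log n$. It pays the spreading cost only for shocks larger than $1/|\delta|$, a range of length $\log(n|\delta|)$. The two balance when $\kappa\log n=\log(n|\delta|)$.

## 3 Illustration

Let $W$ be the row-normalized adjacency matrix of a simple undirected graph whose degrees lie between constants $\underline d\ge1$ and $\bar d$. Consider first the model with $K=1$, $\theta=\rho$ and $G=W(I-\rho W)^{-1}$, where $0<|\rho|<1$.

Condition A3 holds whenever $T$ is fixed. Indeed, a row or column of $W^k$ has sum at most $\bar d$ and at most $\bar d^k$ nonzero entries. By Hölder's inequality, any $s<1$ with $|\rho|^s\bar d^{1-s}<1$ works. On cycles, square lattices and unions of cliques, the supports grow at most polynomially in $k$. Every $s$ then works, and $T$ may grow like any power of $N$.

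**Corollary 3.1.** *Let $\tau=1/2$ and assume A1–A3. Then $\hat\rho$ is consistent if and only if $\mathbb E|\varepsilon_{11}|=\infty$. Under A4 and A5,*
$$
0<\kappa=\lim\frac{|\operatorname{tr}G|}{\sum_{i\ne j}|G_{ij}|}\le\frac{|\rho|}{\underline d}.
$$

Thus, with Cauchy-type tails and at least two neighbours per unit, the uninstrumented estimator converges faster than $\sqrt{NT}$. This is true even for $T=2$.

**Corollary 3.2.** *In addition, let the graph be vertex-transitive, $\rho>0$, $T\to\infty$, and the errors standard Cauchy. Put $\Xi_N=\prod_{i\ne1}G_{i1}^{\,G_{i1}/\sum_{l\ne1}G_{l1}}$. Then*
$$
\hat\rho-\rho=\frac{1+o_p(1)}{\Xi_N}\exp\Big\{-(1-\kappa_N)\frac{\pi\|\varepsilon\|_1}{2n}\Big\},
$$
*and*
$$
\Xi_N\Big(\frac{2e^{1-\gamma}n}{\pi}\Big)^{1-\kappa_N}(\hat\rho-\rho)\ \xrightarrow{d}\ e^{-(1-\kappa)\mathcal L}.
$$
*Here $\gamma$ is Euler's constant, and $\mathcal L$ has the Landau law, $\mathbb Ee^{\mathrm ix\mathcal L}=\exp(-\frac\pi2|x|-\mathrm ix\log|x|)$.*

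For these graphs $\kappa=(P_0-1)/\{(1-\rho)^{-1}-P_0\}$, where $P_0=\lim[(I-\rho W)^{-1}]_{11}$ is the return generating function of the simple random walk. This gives the following values.

| Graph | $\kappa$ | Rate at $\rho=0.5$ |
|---|---|---|
| Groups of size $m$ | $\rho/(m-1)$ | $n^{0.5}$ for pairs |
| Cycle | $(\rho-1+\sqrt{1-\rho^2})/2$ | $n^{0.817}$ |
| Rook torus | from $P_0=\frac2\pi\int_0^{\pi/2}(1-\rho^2\sin^2x)^{-1/2}dx$ | $n^{0.921}$ |

*Other quantiles.* Let $\rho>0$ and $T\to\infty$, and write $\kappa_{1/2}$ for the index at the median. Then (2.2) gives
$$
\kappa=\kappa_{1/2}\,\frac{\tau A_++(1-\tau)A_-}{(1-\tau)A_++\tau A_-}.
$$
With balanced tails, all quantiles have the same exponent. If only the right tail is heavy, there is a critical quantile $\tau^*=1/(1+\kappa_{1/2})$. The exponent falls to zero as $\tau\uparrow\tau^*$, and the estimator is inconsistent for $\tau>\tau^*$. On the rook torus with $\rho=0.5$, $\tau^*\approx0.927$.

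*The general model.* Take $M=W$ on the rook torus, with Cauchy errors and $\rho=\lambda=0$. Then $G(u)=u_1W+u_2W^2$, and $a(u)/b(u)=u_2/(4|u_1|+3|u_2|)$. The rate is therefore $n^{2/3}$, although there is no spatial dependence in the data.

**Remark.** When $M=W$, the lag that Dai *et al.* (2016) instrument is also a regressor in their first step. Changing the trial value of $\lambda$ then only shifts the fitted coefficient of $Wy$. Their estimate of $(\rho+\lambda,-\lambda\rho)$ is consequently our $\hat\theta$, with the instruments added to the covariates. For $|\rho|,|\lambda|<1$ we have $\operatorname{tr}(W^2S^{-1})\ge N/(4\bar d)$. Under A2 and A3, Theorem 2.1(i) thus shows that this estimate is inconsistent with normal errors. Their simulations use a lagged response as instrument, which A2 does not cover, so the figures in Section 1 serve only as motivation.

## 4 Conclusion

Infinite-mean errors can remove the simultaneity bias of quantile regression in spatial panels. With Cauchy-type tails, the endogeneity determines the exponent of the rate, and the limit law is log-stable. We have not treated the boundary $\kappa=1$, nor the exact rate when $\kappa=0$ or when A4 fails.

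## Appendix: Proofs

The letter $C$ denotes positive constants independent of $N$ and $T$, and "w.h.p." means with probability tending to one. From now on, the subscripts $i$ and $j$ select rows of $N\times T$ arrays, so that $\varepsilon_i\in\mathbb R^T$. By A3, $N\ge n^s$ eventually. Under A4, $\|\varepsilon\|_1=O_p(n\log n)$.

### 1 Preliminary lemmas

For $z\in\mathbb R^T$, let $\phi(z)=\min_x\sum_t\rho_\tau(z_t-x)$. This is a rank dispersion in the sense of Jaeckel (1972). It is sublinear, symmetric in its coordinates, invariant under constant shifts, and 1-Lipschitz in $\ell^1$.

Put $\mu_{it}=X_{it}\beta+\psi_t$, and let $v$ range over the arrays $v_{it}=X_{it}\tilde\beta+\zeta_t$. The term $G(\delta)\nu$ is absorbed by the individual effects. Hence
$$
Q(\delta)=\min_vL(\delta,v),\qquad L(\delta,v)=\sum_i\phi\big(\varepsilon_i-[G(\delta)(\varepsilon+\mu)]_i-v_i\big).
$$
Write $(1-g)z-y=(1-g)(z-y)-gy$. Homogeneity and the Lipschitz property then give
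$$
|\phi((1-g)z-y)-\phi(z-y)+g\phi(z)|\le2|g|\,\|y\|_1\qquad(|g|\le1). \tag{A.1}
$$

Let $\chi(k)=\min\{\tau k,(1-\tau)(T-k)\}$. Integrating the check loss over levels gives
$$
\phi(z)=\int_{\mathbb R}\chi(\#\{t:z_t>x\})\,dx. \tag{A.2}
$$
For $1\le k<T$, put $\pi_k=2\chi(k)-\chi(k-1)-\chi(k+1)$. These weights are nonnegative, vanish unless $|k-(1-\tau)T|<1$, and sum to $c_++c_-\in[C^{-1},1]$. We consider only indices with $\pi_k>0$, of which there are at most two.

Let $q_{tk}(z)$ be the $k$th largest of the $z_l$, $l\ne t$. By (A.2), for all but finitely many $z_t$,
$$
\partial_t\phi(z)=-c_-+\sum_k\pi_k1\{z_t>q_{tk}(z)\}. \tag{A.3}
$$
Set $U_{itk}=\varepsilon_{it}-q_{tk}(\varepsilon_i)$ and $\ell_{it}(x)=\phi(\varepsilon_i-xe_t)-\phi(\varepsilon_i)$, where $e_t$ is the $t$th unit vector. Then $\ell'_{it}(x)=c_--\sum_k\pi_k1\{U_{itk}>x\}$, and
$$
\ell_{it}(x)=c(-x)-d_{it}(x),\qquad d_{it}(x)=\sum_k\pi_k\{x^+\wedge U_{itk}^++x^-\wedge U_{itk}^-\}. \tag{A.4}
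$$
Shift invariance and exchangeability give $\mathbb E\ell_{it}'(0)=0$.

**Lemma A.1.** *Under A1, the following hold uniformly in $T$.*

*(a) $P(|U_{itk}|>2x)\le CP(|\varepsilon_{11}|>x)$. The density of $U_{itk}$ is bounded, and is bounded away from zero on compact sets.*

*(b) For $z\in\mathbb R^T$, let $\Psi(z)=\mathbb E[\phi(\varepsilon_1-z)-\phi(\varepsilon_1)]$. Then $\Psi(z)\le C\sum_t(|z_t|\wedge z_t^2)$. If $\|z\|_\infty\le R$, then $\Psi(z)\ge C_R^{-1}\sum_t(z_t-\bar z)^2$.*

*(c) Let $\eta$ be a fixed negative power of $n$. W.h.p., $|q_{tk}(\varepsilon_i-z)-q_{tk}(\varepsilon_i)|\le\eta^{1/4}$ for all $i,t,k$ and all $z$ with $\#\{l\ne t:|z_l|>\eta\}\le\eta T$.*

**Proof.** (a) We have $k\ge(1-\tau)T/2$ and $T-k\ge\tau T/2$. Markov's inequality for the number of exceedances gives $P(|q_{tk}(\varepsilon_i)|>x)\le CP(|\varepsilon_{11}|>x)$. The claims follow because $q_{tk}(\varepsilon_i)$ is independent of $\varepsilon_{it}$.

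(b) By (A.3), $\partial_t\Psi(z)=-c_++\sum_k\pi_k\mathbb EF(z_t+q_{tk}(\varepsilon_1-z))$. Suppose $z_t\ge z_l$, and obtain $z'$ by raising $z_l$ to $z_t$. By symmetry,
$$
\partial_t\Psi(z)-\partial_l\Psi(z)=[\partial_t\Psi(z)-\partial_t\Psi(z')]+[\partial_l\Psi(z')-\partial_l\Psi(z)].
$$
Both brackets lie in $[0,C(z_t-z_l)]$. If $\|z\|_\infty\le R$, the second is at least $C_R^{-1}(z_t-z_l)$, by tightness of the order statistics. Since $\sum_t\partial_t\Psi=0$,
$$
\langle z,\nabla\Psi(z)\rangle=T^{-1}\sum_{l<t}(z_t-z_l)(\partial_t\Psi(z)-\partial_l\Psi(z)).
$$
Integration along the ray from $0$ gives the lower bound, and also $\Psi(z)\le C\|z\|_2^2$. For the stated upper bound, first set the coordinates with $|z_t|>1$ to zero, using the Lipschitz property.

(c) Let $m=\lfloor\eta T\rfloor$. The perturbed order statistic lies between $q_{t,k+m}(\varepsilon_i)-\eta$ and $q_{t,k-m}(\varepsilon_i)+\eta$. This settles the case $m=0$. Otherwise $T\ge1/\eta$. By Hoeffding's inequality, both $q_{t,k\pm m}(\varepsilon_i)$ are then within $\eta^{1/3}$ of $F^{-1}(\tau)$, except with probability $C\exp(-\eta^{-1/3}/C)$. A union bound completes the proof. $\square$

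**Lemma A.2.** *Assume either A1–A4 and $r\le n^{-\alpha}$ with $\alpha>0$, or A1–A3 and $r=0$. There is $\alpha_1>0$ such that, w.h.p., for every $|\delta|\le r$ the function $L(\delta,\cdot)$ has a minimizer with $\|v\|_\infty\le n^{-\alpha_1}$.*

**Proof.** The entries of $G(\delta)(\varepsilon+\mu)$ are bounded by $V_{it}=r\sum_j\bar g_{ij}|\varepsilon_{jt}+\mu_{jt}|$. We have
$$
\sum_{i,t}V_{it}=O_p(nr\log n),\qquad\max_t\sum_iV_{it}^s\le CNr^s\quad\text{w.h.p.} \tag{A.5}
$$
For the second bound, use $\sum_iV_{it}^s\le Cr^s\sum_j(1+|\varepsilon_{jt}|^s)$. W.h.p. no error exceeds $n\log n$, and A3 gives $(n\log n)^s\le N^{1-\alpha'}$ for some $\alpha'>0$. Bernstein's inequality for the truncated variables and a union bound over $t$ then apply.

Choose a negative power $\eta$ of $n$ such that $r\log n+(\log n/N)^{1/2}=o(\eta^4)$ and $(r/\eta)^s=o(\eta)$. We first minimize over the set
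$$
\mathcal C=\{|\tilde\beta|\le1,\ \max_t\zeta_t-\min_t\zeta_t\le1\},
$$
using shift invariance to normalize $\bar\zeta=0$.

By (A.3), changing one $\varepsilon_{it}$ changes $L(0,v)-L(0,0)$ by at most $2\|v\|_\infty$. A $1/n$-net of $\mathcal C$ in the supremum norm has logarithmic size $O(T\log n)$. McDiarmid's inequality therefore gives
$$
\sup_{\mathcal C}\Big|L(0,v)-L(0,0)-\sum_i\Psi(v_i)\Big|=O_p\big(\sqrt{nT\log n}\big).
$$
By Lemma A.1(b) and A2, $\sum_i\Psi(v_i)\ge C^{-1}(n|\tilde\beta|^2+N\|\zeta\|_2^2)$ on $\mathcal C$. A minimizer of $L(\delta,\cdot)$ on $\mathcal C$ satisfies $L(0,v)-L(0,0)\le2\sum V_{it}$. Hence, w.h.p., all these minimizers satisfy
$$
|\tilde\beta|^2+\|\zeta\|_2^2/T\le\eta^4.
$$
In particular $|X_{it}\tilde\beta|\le\eta/3$, and at most $\eta T/2$ of the $|\zeta_l|$ exceed $\eta/3$.

Suppose that $\zeta_t=\max_l\zeta_l>3\eta^{1/4}$. By (A.5), all but $2\eta N$ rows have both $V_{it}\le\eta/3$ and at most $\eta T/2$ entries $V_{il}>\eta/3$. By Lemma A.1(c), each such row contributes at least $\ell_{it}'(\eta^{1/4})$ to the left derivative of $L$ in $\zeta_t$. That derivative is thus at least $\sum_i\ell'_{it}(\eta^{1/4})-2\eta N$.

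Lemma A.1(a) gives $\mathbb E\ell'_{it}(\eta^{1/4})\ge\eta^{1/4}/C$. By Hoeffding's inequality, the lower bound is w.h.p. positive for every $t$. Lowering $\zeta_t$ slightly would then decrease $L$ within $\mathcal C$, a contradiction. In the same way, $\min_l\zeta_l\ge-3\eta^{1/4}$. The minimizer is therefore interior to $\mathcal C$, hence global by convexity, and $\|v\|_\infty\le4\eta^{1/4}$. $\square$

Under A4, the limits $B_\pm=\lim_{x\to\infty}\{\mathbb E(\varepsilon_{11}^\pm\wedge x)-A_\pm\log x\}$ exist. Define
$$
Z_N(u)=H(u)/n-\{b_N(u)-a_N(u)\}\log n,
$$
so that $Z_N=Z_N(u_N)$.

**Lemma A.3.** *Under A1–A4, the processes $Z_N(\cdot)$ are tight for locally uniform convergence. For bounded $u$ and fixed $x$, with $x_j^\pm=xh_j(u,\pm1)$,*
$$
\log\mathbb Ee^{\mathrm ixZ_N(u)}=\frac1N\sum_{j,\pm}\Big\{-A_\pm\Big(\frac\pi2|x_j^\pm|+\mathrm ix_j^\pm\log|x_j^\pm|\Big)+\mathrm ix_j^\pm(B_\pm-\gamma A_\pm)\Big\}+o(1). \tag{A.6}
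$$

**Proof.** We have $h_j(u,\varepsilon_{jt})=\sum_\pm h_j(u,\pm1)\varepsilon_{jt}^\pm$ and $N^{-1}\sum_{j,\pm}A_\pm h_j(u,\pm1)=b_N(u)-a_N(u)$. The functions $h_j(\cdot,\pm1)$ are uniformly Lipschitz and vanish at $0$.

Replace $\varepsilon_{jt}^\pm$ by $\varepsilon_{jt}^\pm\wedge Rn$. This changes the process with probability at most $C/R$. The mean of the new process is $C_R$-Lipschitz. By Rosenthal's inequality, its centred increments have $q$th moments at most $C_{R,q}|u-u'|^q$ for every $q\ge2$. Kolmogorov's criterion with $q>K$ gives tightness.

For (A.6), we use $\int_1^\infty e^{\mathrm ixy}y^{-1}dy=-\gamma-\log|x|+\mathrm i\frac\pi2\operatorname{sgn}x+o(1)$ as $x\to0$. It yields
$$
\mathbb Ee^{\mathrm ix\varepsilon_{11}^\pm}-1=-A_\pm\Big(\frac\pi2|x|+\mathrm ix\log|x|\Big)+\mathrm ix(B_\pm-\gamma A_\pm)+o(|x|).
$$
Since $\varepsilon_{jt}^+\varepsilon_{jt}^-=0$, the contributions of the two signs add. Multiplying the $n$ characteristic functions proves (A.6). $\square$

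### 2 Proof of Lemma 2.1

**Part (i).** For an array $z$, let $\Phi(z)=\min_v\sum_i\phi(z_i-v_i)$. This function is subadditive and 1-Lipschitz in $\ell^1$. Choose $\delta_0$ with $\delta_0\bar g_{jj}\le1$ for all $N$ and $j$. For $|\delta|\le\delta_0$, we have $Q(\delta)=\Phi((I-G(\delta))\varepsilon)+O(n)$. Moreover $n=o_p(\|\varepsilon\|_1)$. Subadditivity gives
$$
\Phi((I-G(\delta))\varepsilon)\le\Sigma(\delta):=\sum_{i,j,t}c\big((I-G(\delta))_{ij}\varepsilon_{jt}\big)=\Sigma(0)+H(\delta).
$$
It remains to prove a matching lower bound, uniformly in $\delta$.

*Reduction to a sparse array.* Fix a small constant $\eta>0$. Say that $j$ reaches $i$ if $i=j$ or $\bar g_{ij}>\eta$. Each unit reaches, and is reached by, at most $m=C\eta^{-s}$ units. Deleting all other matrix entries changes $\Phi$ and $\Sigma$ by at most $C\eta^{1-s}\|\varepsilon\|_1$.

Choose $R$ with $\varpi:=P(|\varepsilon_{11}|>R)\le\eta^3/m^2$. Call the shock $(j,t)$ large if $|\varepsilon_{jt}|>R$. It hits the cells $(i,t)$ for which $j$ reaches $i$. Call a large shock isolated if no other large shock hits any of its cells, and each row it hits is hit by at most $\eta T$ other large shocks.

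By Markov's inequality, a large shock fails to be isolated with conditional probability at most $m^2\varpi(1+1/\eta)\le2\eta^2$. W.h.p. every period has between $\varpi N/2$ and $2\varpi N$ large shocks. Given their positions, the large shocks are exchangeable, so each has the same expected share of their total mass. Hence, with probability at least $1-4\eta-o(1)$, the non-isolated large shocks have total mass at most $\eta\|\varepsilon\|_1$.

Delete these shocks, and also the shocks that are not large, whose mass is at most $Rn$. The resulting array $z$ has at most $1+\eta T$ nonzero cells in each row and at most $\eta N$ in each column. Each nonzero cell comes from one shock, so the remaining part of $\Sigma(\delta)$ equals $\sum c(z_{it})$.

*A dual bound.* We construct a dual vector, as is customary in $\ell^1$ recovery (Candès and Tao, 2005). Put $\sigma_{it}=c_+$ where $z_{it}>0$ and $\sigma_{it}=-c_-$ where $z_{it}<0$. Give the other cells of each row the common value that makes the row sum zero.

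This value lies in $[\tau-1,\tau]$. For a row with one nonzero cell, this follows from the definition of $c_\pm$. A row with more than one has at most $2\eta T$ nonzero cells, and the value is then $O(\eta)$.

In a row with $k_i$ nonzero cells, the common value has modulus at most $2k_i/T$. So each column of $\sigma$ has absolute sum at most $3\eta N$. By A2, the least squares projection of $\sigma$ on the covariates and both sets of dummies has entries $O(\eta)$.

Let $\sigma'$ be the residual from this projection. Then $(1-C\eta)\sigma'$ has entries in $[\tau-1,\tau]$ and is orthogonal to all nuisance directions. Since $\rho_\tau(x)\ge yx$ for $y\in[\tau-1,\tau]$,
$$
\Phi(z)\ge(1-C\eta)\langle\sigma',z\rangle\ge\sum_{i,t}c(z_{it})-C\eta\|\varepsilon\|_1.
$$
The events used do not depend on $\delta$. Letting $N\to\infty$ and then $\eta\downarrow0$ proves (i).

**Part (ii).** Replacing $r$ by a constant multiple, it suffices to expand $Q(\delta)-Q(0)$ with error $o_p(nr)$, uniformly in $|\delta|\le r$. This difference lies between the values of $L(\delta,v)-L(0,v)$ at minimizers of $L(\delta,\cdot)$ and of $L(0,\cdot)$. By Lemma A.2, we may therefore expand $L(\delta,v)-L(0,v)$ uniformly in $\|v\|_\infty\le n^{-\alpha_1}$.

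*Step 1: the diagonal.* Put $x_{ijt}=g_{ij}(\delta)\varepsilon_{jt}$ for $j\ne i$, $x_{iit}=[G(\delta)\mu]_{it}$, and $z_{it}=\sum_jx_{ijt}$. By (A.1),
$$
L(\delta,v)=\sum_i\phi(\varepsilon_i-z_i-v_i)-\sum_ig_{ii}(\delta)\phi(\varepsilon_i)+o_p(nr).
$$
Let $\Delta_i=\sum_tc(\varepsilon_{it})-\phi(\varepsilon_i)$. By (A.2), a level $x>0$ contributes $c_+k-\chi(k)\in[0,T]$ to $\Delta_i$, where $k=\#\{t:\varepsilon_{it}>x\}$. This contribution vanishes unless $k\ge2$ and $k>(1-\tau)T$. By Markov's inequality for $k(k-1)$, that event has probability at most $C(1-F(x))^2$. Negative levels are treated in the same way.

Minkowski's inequality now shows that $\Delta_i/T$ is bounded in $L^{3/2}$. By the law of large numbers,
$$
\sum_ig_{ii}(\delta)\phi(\varepsilon_i)=\sum_{i,t}g_{ii}(\delta)c(\varepsilon_{it})-\operatorname{tr}G(\delta)\,\mathbb E\Delta_1+o_p(nr).
$$

*Step 2: the shocks act additively.* We show that
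$$
\sum_i\{\phi(\varepsilon_i-z_i-v_i)-\phi(\varepsilon_i-v_i)\}=\sum_{i\ne j}\sum_t\ell_{it}(x_{ijt})+o_p(nr). \tag{A.7}
$$
Choose a negative power $\eta$ of $n$ with $n^{-\alpha_1}+r=o(\eta)$ and $(r/\eta)^s\le\eta^2$. Subtract the vectors $x_{ijt}e_t$ from $\varepsilon_i-v_i$ one at a time. Before step $(j,t)$, the total amount subtracted from $\varepsilon_{il}$ has modulus at most $\eta/2+V_{il}^{jt}$, where
$$
V_{il}^{jt}=r\sum_{j'\ne i,\ (j',l)\ne(j,t)}\bar g_{ij'}|\varepsilon_{j'l}|.
$$
Let $\mathcal E_{ijt}$ be the event that $V_{it}^{jt}>\eta/2$, or that more than $\eta T$ of the $V_{il}^{jt}$ exceed $\eta/2$. This event is independent of $\varepsilon_{jt}$. Since $\mathbb E(V_{il}^{jt})^s\le Cr^s$, its probability is at most $C\eta$.

Work on the event of Lemma A.1(c). Outside $\mathcal E_{ijt}$, the increment at step $(j,t)$ equals $\ell_{it}(x_{ijt})$ with each kink $U_{itk}$ moved by at most $2\eta^{1/4}$. The two quantities differ by at most
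$$
|x_{ijt}|\,\omega_{it},\qquad\omega_{it}=\sum_k\pi_k\min\{1,4\eta^{1/4}/|U_{itk}|\}.
$$
Indeed, if $|U_{itk}|>4\eta^{1/4}$, moving that kink has no effect unless $|x_{ijt}|\ge|U_{itk}|/2$, and its effect is then at most $2\pi_k\eta^{1/4}$.

The variable $\omega_{it}$ depends only on row $i$, and $\mathbb E\omega_{it}\le C\eta^{1/8}$ by Lemma A.1(a). Uniformly in $\delta$ and $v$, the total error is at most
$$
r\sum_{i\ne j}\sum_t\bar g_{ij}|\varepsilon_{jt}|(\omega_{it}+2\cdot1_{\mathcal E_{ijt}})+Cr\sum_{i,t}(\omega_{it}+2\cdot1_{\mathcal E_{iit}}).
$$
W.h.p. we may replace the factors $|\varepsilon_{jt}|$ by $|\varepsilon_{jt}|\wedge n^2$. The expectation is then $O(nr\eta^{1/8}\log n)=o(nr)$.

It remains to discard the terms with $j=i$. Since $|x_{iit}|\le Cr$, their sum differs from $\sum_{i,t}x_{iit}\ell_{it}'(0)$ by at most $Cr\sum_{i,t,k}1\{|U_{itk}|\le Cr\}=O_p(nr^2)$. The sum $\sum x_{iit}\ell'_{it}(0)$ is linear in $\delta$, with centred coefficients of variance $O(NT^2)$. It is therefore $o_p(nr)$, and (A.7) follows.

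*Step 3: concentration.* Let $D(g)=\mathbb Ed_{11}(g\varepsilon_{21})$. We show that
$$
\sup_{|\delta|\le r}\Big|\sum_{i\ne j}\sum_t\{d_{it}(x_{ijt})-D(g_{ij}(\delta))\}\Big|=o_p(nr). \tag{A.8}
$$
Set $y_n=(n/r)^{1/2}$. We have $0\le d_{it}(x)\le|x|^s\sum_k\pi_k|U_{itk}|^{1-s}$, and $\mathbb E|U_{itk}|^{1-s}\le C$. The terms with $|\varepsilon_{jt}|>y_n$ thus have an expected supremum of at most
$$
Cnr^sy_n^{s-1}=C(nr)^{(1+s)/2}=o(nr).
$$

Let $\tilde\varepsilon_{jt}=\varepsilon_{jt}1\{|\varepsilon_{jt}|\le y_n\}$. The remaining sum is a function of the independent rows. Its terms involving row $i$ total at most $r\sum_{j\neq i}(\bar g_{ij}\|\tilde\varepsilon_j\|_1+\bar g_{ji}\|\tilde\varepsilon_i\|_1)$. By the Efron–Stein inequality, its variance is at most
$$
CNr^2(Ty_n+T^2\log^2n)=C(nr)^2\{(nr)^{-1/2}+N^{-1}\log^2n\}.
$$
The factor in braces is bounded by a negative power of $n$. The sum and its mean are Lipschitz in $\delta$, with constant $O_p(n\log n)$. Chebyshev's inequality on a net of mesh $r/\log^2n$, which has $O(\log^{2K}n)$ points, proves (A.8).

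*Step 4: the mean.* Let $R_\pm(x)=\sum_k\pi_kP(\pm U_{11k}>x)$. Since $\mathbb E\ell'_{11}(0)=0$, we have $R_\pm(0)=c_\mp$. By independence,
$$
D(g)=\sum_\pm\int_0^\infty P(\pm g\varepsilon_{11}>x)R_\pm(x)\,dx.
$$
Lemma A.1(a) gives $|R_\pm(x)-c_\mp1\{x\le1\}|\le C\min(x,1/x)$. Hence the constants
$$
J_\pm=\int_0^\infty\big(R_\pm(x)-c_\mp1\{x\le1\}\big)\frac{dx}x
$$
are bounded uniformly in $T$. Put $J(g)=J_+g^++J_-g^-$.

Split $R_\pm$ into $c_\mp1\{x\le1\}$ and the remainder. Apply the definition of $B_\pm$ to the first part and dominated convergence to the second. As $g\to0$, uniformly in $T$,
$$
D(g)=\Lambda(g)-w(g)\log|g|+o(|g|),
$$
where $\Lambda(g)=B_+c(-g)+B_-c(g)+A_+J(g)+A_-J(-g)$.

Combining (A.4) with the four steps gives the expansion in (ii), with
$$
m_N(u)=\frac1N\sum_{i\ne j}\big\{\Lambda(g_{ij}(u))-w(g_{ij}(u))\log|g_{ij}(u)|\big\}-\frac{\operatorname{tr}G(u)}n\,\mathbb E\Delta_1. \tag{A.9}
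$$
The function $w(g)\log|g|$, set to zero at $g=0$, is $s$-Hölder on bounded sets. So A3 gives boundedness and equicontinuity. The scaling identity follows from the positive homogeneity of $\Lambda$ and $w$. $\square$

### 3 Proof of Theorem 2.1

(i) Take $\delta=xu$, where $x>0$ is small, $|u|=1$ and $\operatorname{tr}G(u)\ge N/C$. Define $z$ as in Step 1 above. Then $z_i$ is independent of $\varepsilon_i$, and the variables $z_{it}/x$ are uniformly integrable. Lemma A.1(b) gives $\sum_i\mathbb E\Psi(z_i)\le n\,o(x)$ as $x\downarrow0$, uniformly in $N$. Pairing the periods shows that $\mathbb E\phi(\varepsilon_1)\ge T/C$. By (A.1),
$$
\mathbb E[L(\delta,0)-L(0,0)]\le n\{-x/C+o(x)\}.
$$
Fix $x$ so that the term in braces is negative.

The difference $L(\delta,0)-L(0,0)$ is $C$-Lipschitz in $\varepsilon$ for the $\ell^1$ norm. Clipping the errors at $\pm R$ changes it by at most $Cn\mathbb E(|\varepsilon_{11}|-R)^+$ in $L^1$. After clipping, its variance is at most $CnR^2$ by the Efron–Stein inequality. It therefore differs from its mean by $o_p(n)$.

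Lemma A.2 with $r=0$ gives $Q(0)=L(0,0)+o_p(n)$. Hence $\min Q\le Q(0)-n/C$ w.h.p. Since $Q$ is w.h.p. $Cn$-Lipschitz, its minimizers stay away from zero.

(ii) Here $H(\delta)\ge|\delta|\,\|\varepsilon\|_1/C$. By Lemma 2.1(i), w.h.p. $Q>Q(0)$ on any given small sphere about zero. Convexity gives consistency.

(iii) By Lemmas 2.1(i) and A.3, $\{Q(\delta)-Q(0)\}/(n\log n)\to b(\delta)-a(\delta)$ in probability, uniformly for $|\delta|\le\delta_0$. If $\kappa<1$, the limit is positive away from zero, and we conclude as in (ii). If $\kappa>1$, the limit is negative at some point of the ball. Since it is continuous and vanishes at zero, w.h.p. a fixed neighbourhood of zero contains no minimizer. $\square$

### 4 Proof of Theorem 2.2

Let $r=n^{\kappa_N-1}$, $\hat u=(\hat\theta-\theta)/r$ and $Y_N(u)=Z_N(u)-m_N(u)$. By Lemma 2.1(ii), locally uniformly,
$$
\frac{Q(ru)-Q(0)}{nr}=\{\kappa_Nb_N(u)-a_N(u)\}\log n+Y_N(u)+o_p(1). \tag{A.10}
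$$
The first term on the right is nonnegative and vanishes on the ray through $u_N$. The processes $Y_N$ are tight, $Y_N(0)=0$, and
$$
Y_N(xu)=xY_N(u)+b_N(u)x\log x.
$$

On the set $\{b_N=R\}$ we have $Y_N\ge R(\log R-\sup_{b_N=1}|Y_N|)$. This exceeds one with probability close to one when $R$ is large. By convexity of $Q$, $\hat u=O_p(1)$.

Let $x_N=\exp\{-1-Y_N(u_N)\}$, so that $\log x_N=O_p(1)$. At $u=x_Nu_N$, the right side of (A.10) equals $-x_N+o_p(1)$. Therefore
$$
\{\kappa_Nb_N(\hat u)-a_N(\hat u)\}\log n+Y_N(\hat u)\le-x_N+o_p(1). \tag{A.11}
$$
In particular $Y_N(\hat u)\le-x_N+o_p(1)$. Equicontinuity at zero then gives $1/|\hat u|=O_p(1)$, which proves (2.3).

Write $\hat u=\hat x\tilde u$ with $b_N(\tilde u)=1$. By (A.11), $\kappa_N-a_N(\tilde u)=O_p(1/\log n)$. If $u^*$ is unique, compactness gives $u_N\to u^*$ and $\tilde u\to u^*$ in probability. Hence $Y_N(\tilde u)=Y_N(u_N)+o_p(1)$, and (A.11) yields
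$$
\hat x\log(\hat x/x_N)-\hat x+x_N\le o_p(1).
$$
The function $y\log y-y+1$ is positive except at $y=1$. Thus $\hat x/x_N\to1$ in probability, which is (2.4).

Finally, at $u=u_N$ the right side of (A.6) has the form
$$
-\tfrac\pi2S_N|x|-\mathrm i(1-\kappa_N)x\log|x|+\mathrm iS_N'x+o(1),
$$
where $1-\kappa_N\le S_N\le C$ and $|S_N'|\le C$. Every limit is the characteristic exponent of a nondegenerate stable law of index one. $\square$

### 5 Proofs of the corollaries

**Corollary 3.1.** The eigenvalues $\lambda_l$ of $W$ are real, lie in $[-1,1]$ and sum to zero. Hence
$$
|\operatorname{tr}G|=|\rho|\sum_l\frac{\lambda_l^2}{1-\rho\lambda_l}\ge\frac{|\rho|N}{2\bar d},
$$
and Theorem 2.1(i) applies when the mean is finite.

From $G=W+\rho WG$ and $W_{jj}=0$, we obtain $|G_{jj}|\le(|\rho|/\underline d)\sum_{i\ne j}|G_{ij}|$. Taking column sums in $W=(I-\rho W)G$ then gives $1/\bar d\le2(1+\bar d)\sum_{i\ne j}|G_{ij}|$. At the median, $c(x)=|x|/2$ for every $T\ge2$. So for $|u|=1$,
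$$
h_j(u,\pm1)\ge\tfrac12(1-|\rho|)\sum_{i\ne j}|G_{ij}|\ge1/C,
$$
and Theorem 2.1(ii) applies when the mean is infinite. The same inequalities give the bounds on $\kappa$. $\square$

**Corollary 3.2.** For the Cauchy law, $A_\pm=B_\pm=1/\pi$ and $w(g)=|g|/\pi$. As $T\to\infty$, the order statistics $q_{tk}(\varepsilon_i)$ tend to zero in probability. Dominated convergence in Steps 1 and 4 gives $\mathbb E\Delta_1/T\to0$ and
$$
\pi J_\pm\to\int_1^\infty\frac{\arctan(1/x)}x\,dx-\int_0^1\frac{\arctan x}x\,dx=0.
$$
By transitivity, $u_N=\pi/\sum_{i\ne1}G_{i1}$ and $H(u_N)=(1-\kappa_N)\frac\pi2\|\varepsilon\|_1$. Formula (A.9) becomes $m_N(u_N)=1-\log(u_N\Xi_N)+o(1)$. Substitution in (2.4) proves the first claim. By (A.6),
$$
\frac{\pi\|\varepsilon\|_1}{2n}-\log n\ \xrightarrow{d}\ \mathcal L+1-\gamma+\log\frac2\pi,
$$
which proves the second. $\square$
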